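# Learning Nested Differences with an Arbitrary On-line Subroutine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested differences of depth $p$ from an intersection-closed class can be learned with $p$ times the mistake bound of the Closure algorithm. Since the Closure algorithm can be exponentially worse than other on-line algorithms, we ask what a master algorithm can do with a better subroutine. Suppose the subroutine makes at most $M$ mistakes. We show that $20pM$ mistakes suffice when time is unlimited, and that $(M+1)^p$ suffice in polynomial time. If one-way functions exist, then the exponent $p$ is optimal for every fixed $p$, among all polynomial time algorithms. At unbounded depth, polynomial time on-line learnability is lost altogether. If the subroutine accepts a set of instances as a negative counterexample, the optimal exponent drops to $\Theta(\log p)$.

**Keywords.** mistake bounds, nested difference, intersection-closed, Littlestone dimension, one-way functions.

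## 1. Introduction

We study the on-line learning of concepts, which are subsets of an instance domain $X$. A class $C$ is *intersection closed* if each finite set $S$ lying in some concept lies in a smallest one, CLOS($S$). The *Closure algorithm* predicts with the closure of the positive examples. Helmbold, Sloan and Warmuth (1990) introduced the class $\mathrm{DIFF}^{\le p}(C)$ of nested differences $c_1-(c_2-(\cdots-c_q))$, where $q\le p$ and each $c_i\in C$. Their master algorithms learn it with at most $p$ times as many mistakes as the Closure algorithm makes on $C$.

The Closure algorithm is often a poor on-line learner. On initial segments of $\{1,\dots,N\}$ it can make $N$ mistakes, while binary search makes about $\log N$. Suppose, then, that besides the Closure algorithm we have some algorithm $\mathcal A$ that learns $C$ with at most $M$ mistakes. How well can $\mathrm{DIFF}^{\le p}(C)$ be learned in terms of $p$ and $M$? The difficulty is that $\mathcal A$ errs in both directions, so a master cannot tell which level caused a mistake.

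To our knowledge this question has not been considered. Auer (1997) extends the closure-based algorithms to noisy data. The best applicable bound we know is the $O(pM\log p)$ of Ghazi, Golowich, Kumar and Manurangsi (2021), which holds for any Boolean combination of $p$ concepts and ignores running time. Nevo and El-Yaniv (2002) learn decision lists with few relevant variables using a mistake bound that has the number of alternations in its exponent. That is a different problem, and our lower bounds do not apply to it.

In this paper we answer the question both with and without a time bound. Without one, the answer is $\Theta(pM)$. In polynomial time the answer for fixed $p$ is $M^p$, up to an arbitrarily small loss in the exponent, assuming one-way functions. The lower bound allows randomization and arbitrary hypotheses, and is not restricted to algorithms that treat $\mathcal A$ as a black box.

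Our hard class starts from Blum's (1994) separation of PAC and mistake-bound learning (see also Bun, 2020). There, each instance reveals the keys on one side of a path in the pseudorandom tree of Goldreich, Goldwasser and Micali (1986). The new task is to write such an unpredictable concept as a nested difference of concepts that are each easy to learn, in a class whose closures remain easy to compute.

## 2. The master algorithms

We identify the labels $+$ and $-$ with 1 and 0, and take logarithms to base two. We assume $\emptyset\in C$, since adding it increases $M$ by at most one. The target can then be written with exactly $p$ concepts $c_1,\dots,c_p$.

Put $d_0=X$, put $d_i=c_1\cap\cdots\cap c_i$ for $1\le i\le p$, and put $d_i=\emptyset$ for $i>p$. The *level* $\ell(x)$ is the largest $i$ with $x\in d_i$. The label of $x$ is $\ell(x)\bmod 2$. For $i\ge1$, the set $d_i$ agrees on any finite set $T$ with the concept CLOS($T\cap d_i$). So $\mathcal A$ learns $d_i$ with at most $M$ mistakes.

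The following are the shells computed by the Total Recall algorithm of Helmbold et al.

DEFINITION. For a finite set $S$ of examples of the target, let $h_0=X$. For $1\le i\le p$, let $h_i$ be the closure of those instances of $S$ that lie in $h_{i-1}$ and have label $i\bmod 2$. The *certified level* $\ell_S(x)$ is the largest $i$ with $x\in h_i$.

LEMMA 1. The sets $h_i$ are nested, $\ell_S\le\ell$, and $\ell_S$ does not decrease when $S$ grows. For $z\in S$, the label of $z$ is $\ell_S(z)\bmod 2$.

*Proof.* Assume $h_{i-1}\subseteq d_{i-1}$. The instances generating $h_i$ have level at least $i-1$ and of the parity of $i$, so they lie in $d_i$. Hence $h_i\subseteq h_{i-1}\cap d_i$. Monotonicity in $S$ also follows by induction on $i$. If $\ell_S(z)=i<p$, then $z\notin h_{i+1}$, so its label is $i\bmod 2$. If $\ell_S(z)=p$, then $\ell(z)=p$. □

**Description of the Bisection algorithm:** Let $Q$ be the least power of two exceeding $p$, and let $R=10QM$. Arrange $1,\dots,Q-1$ in a complete binary search tree whose root has depth 0.

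An *expert* keeps a copy of $\mathcal A$ at every node and sends each instance down the tree. At each node it takes the copy's prediction, possibly reverses it, and gives the result to the copy as the true label. It moves toward larger indices if the result is $+$, and toward smaller ones otherwise. The walk ends in one of the gaps $0,\dots,Q-1$, and the expert predicts the parity of that gap.

An expert is specified by two things:

- A division of $\{1,\dots,R\}$ into $Q/2$ consecutive, possibly empty, intervals, one for each bottom node. Every other node gets the union of the intervals below it.
- For each depth $j$, a set $E_j\subseteq\{1,\dots,R\}$ of size at most $2^jM$.

A node of depth $j$ reverses its $k$-th prediction when the $k$-th element of its interval exists and lies in $E_j$.

The Bisection algorithm predicts with the majority of the surviving experts. After a mistake, it advances them all by that instance and deletes those that were wrong. After a correct prediction it changes nothing. Specifying an expert by a set of reversals follows Ben-David, Pál and Shalev-Shwartz (2009). The search tree is what saves the factor $\log p$.

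**Description of the Odometer algorithm:** This algorithm (Figure 1) keeps lists $L_1,\dots,L_p$. An entry of $L_i$ is a claim about membership in $d_i$. Positive claims are certified, while negative claims are guesses. We write $\mathcal A(L)$ for the hypothesis of $\mathcal A$ after it reads the list $L$. When a list grows too long, one of its guesses is refuted and is carried to the next list.

```
Algorithm Odometer
State: a set S and lists L_1, ..., L_p, all initially empty.
Input: an instance x.
k := largest i with x in A(L_i), or 0 if there is none;
predict k mod 2;
If mistake made then
    add the example to S;
    if k = 0 then i := 1; append (x,+) to L_1
             else i := k; append (x,-) to L_k;
    while L_i has more than M entries do
        find (z,-) in L_i whose certified level exceeds i;
        append (z,+) to L_{i+1}; i := i+1;
    empty L_1, ..., L_{i-1}.
```

*Figure 1.* Odometer algorithm.

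## 3. Performance criteria

The *mistake bound* of an algorithm is its largest number of mistakes over all targets and all sequences of instances. For a randomized algorithm we count expected mistakes. The least mistake bound of a deterministic algorithm is the Littlestone dimension (Littlestone, 1988). All algorithms that we construct are deterministic, and so is $\mathcal A$.

Running times refer to families of classes indexed by $n$, whose instances are strings of length polynomial in $n$. An on-line algorithm is *polynomial time* if each trial takes time polynomial in $n$ and the length of the data seen. A polynomial time Closure algorithm decides whether $x\in\mathrm{CLOS}(S)$, for $S$ contained in a concept, in time polynomial in $n$ and $|S|$. If a learning subroutine is given inconsistent data and cannot continue within its time bound, it predicts $-$ thereafter.

The lower bounds use two consequences of one-way functions, with security parameter $\lambda$.

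1. There is a generator $G$ that stretches $\lambda$ bits to $B$ blocks of $\lambda$ bits in time polynomial in $\lambda$ and $B$. For $B$ polynomial in $\lambda$, its output is computationally indistinguishable from uniform (Håstad, Impagliazzo, Levin & Luby, 1999).
2. There is a commitment scheme with a public string $\rho$. Commitments to strings of equal length are computationally indistinguishable. All but a $2^{-\lambda}$ fraction of the strings $\rho$ are *binding*, meaning that no commitment can be opened to two values (Naor, 1991).

## 4. The performance of the Bisection and the Odometer algorithms

THEOREM 1. The Bisection algorithm makes fewer than $20pM$ mistakes on $\mathrm{DIFF}^{\le p}(C)$. In particular, the Littlestone dimension of $\mathrm{DIFF}^{\le p}(C)$ is at most $20p$ times that of $C$.

*Proof.* We first count the experts. The number of divisions into intervals is at most
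$$\binom{R+Q/2}{Q/2}\le\big(e(20M+1)\big)^{Q/2}\le(21e)^{QM/2}<2^{3QM}.$$
There are at most $(eR/k)^k$ subsets of size at most $k$. So the logarithm of the number of choices for the sets $E_j$ is at most
$$\sum_{j<\log Q}2^jM\log\frac{10eQ}{2^j}\le QM\sum_{i\ge1}2^{-i}\big(i+\log(10e)\big)<7QM.$$
Thus there are fewer than $2^R$ experts.

Suppose the algorithm errs on $x_1,\dots,x_R$. Route these instances through the tree according to their true levels. Give each node an interval whose length is its number of visits. The copy at node $i$, when given the labels of $d_i$, errs on at most $M$ of its visits. Put the corresponding positions into the set $E_j$ for its depth.

The resulting expert finds the level of every $x_k$, so it survives. But each of the $R$ mistakes deletes at least half of the experts, a contradiction. Finally, $R\le20pM$. □

The order $pM$ cannot be improved. Take initial segments of $\{1,\dots,p2^k\}$ with $k\ge1$ and $2^k\ge p$, so that $M\le2k$. An adversary who places one endpoint in each of $p$ blocks of length $2^k$ forces $k$ mistakes per block.

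THEOREM 2. The Odometer algorithm makes fewer than $(M+1)^p$ mistakes on $\mathrm{DIFF}^{\le p}(C)$. It is polynomial time if $\mathcal A$ and the Closure algorithm are.

*Proof.* We show that the following hold between trials.

(a) $L_i$ has at most $M$ entries, and $\mathcal A$ mispredicts each of them when reading $L_i$.

(b) If $(z,+)$ is in $L_i$, then $\ell_S(z)\ge i$.

(c) If $(z,-)$ is in $L_i$, then the true label of $z$ is not $i\bmod2$, and $z\notin\mathcal A(L_j)$ for all $j>i$.

Consider the first entry appended after a mistake. By the choice of $k$ it is mispredicted. If $k=0$, then $x$ is positive and (b) holds by Lemma 1. If $k>0$, then (c) holds by the choice of $k$.

Suppose $L_i$ now has $M+1$ entries, all mispredicted. Then it is not consistent with the concept $h_i$. By (b), some negative entry $z$ lies in $h_i$. By (c) and Lemma 1, $\ell_S(z)\ne i$, so $\ell_S(z)>i$. Hence $i<p$ and the search in Figure 1 succeeds. The new entry of $L_{i+1}$ satisfies (b), and it is mispredicted by (c). At the end of the trial, all lists below the highest changed list are emptied. This restores (a) and (c).

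Each mistake lengthens one list, empties the lower ones, and leaves the higher ones alone. It therefore increases $\sum_i|L_i|(M+1)^{i-1}$, which is always less than $(M+1)^p$. A trial requires $p$ simulations of $\mathcal A$ and at most $p|S|$ closure tests. □

## 5. Optimality of the Odometer algorithm

We construct a class in which the labels of a nested difference are pseudorandom, although the labels of any single concept give away the secret keys.

### 5.1. Towers

Fix $p\ge2$ and let $N=(p+1)^2$.

DEFINITION. A *tower* of height $s$, where $2\le s\le p$, consists of sets $Y_1,\dots,Y_s$ of size at most $N$. Each element has a *rank* in $\{0,\dots,p\}$. Each $Y_j$ has a family of *closed* subsets, which contains $\emptyset$ and $Y_j$ and is closed under intersection. For $j<s$ there is a nonempty family of *admissible* maps $Y_{j+1}\to Y_j$. We require the following.

- (T1) In $Y_1$, the elements of rank at least $i$ form a closed set, for each $i$. The set $Y_s$ has elements $y_0,y_1$ of ranks 0 and 1.
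- (T2) Admissible maps preserve the parity of the rank, and preimages of closed sets are closed.
- (T3) For each closed $F\subseteq Y_j$ with $j<s$, there is a bit $\beta(F)$ such that every $y\in Y_{j+1}$ has an admissible $\varphi$ with $1_F(\varphi(y))=\beta(F)$.

Thus, for an unknown admissible map, the parity of the rank of $\varphi(y)$ reveals nothing about $\varphi$. But whenever the guess $\beta(F)$ for membership of $\varphi(y)$ in $F$ is wrong, some map is ruled out.

LEMMA 2. There is a tower of height $p$.

*Proof.* Let $Y_j$ have $j$ elements of each rank $0,\dots,p+1-j$. Call the elements of rank $i$ *row* $i$. A set is closed if, whenever it contains a whole row, it contains all higher rows. A map $Y_{j+1}\to Y_j$ is admissible if the image of each row $i$ contains row $i$ and lies within rows $i,i+2,i+4,\dots$.

Condition (T1) holds because the rows of $Y_1$ are singletons and $Y_p$ has rows 0 and 1.

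For (T2), parity is preserved by definition. Let $F$ be closed, and let $\varphi^{-1}(F)$ contain row $i$. Then $F$ contains row $i$, and hence all higher rows. Since $\varphi$ never lowers a rank, $\varphi^{-1}(F)$ contains all higher rows too.

For (T3), put $q=p+1-j$ and let $y\in Y_{j+1}$ have rank $i\le q-1$. The other $j$ elements of its row suffice to cover row $i$ of $Y_j$. So an admissible map can send $y$ to any element of rows $i,i+2,\dots$. There are two cases.

- If $F$ contains row $q-1$, it also contains row $q$. Every $y$ can be sent into one of these two rows, so we take $\beta(F)=1$.
- Otherwise $F$ contains none of the rows $0,\dots,q-1$ entirely. Every $y$ can be sent outside $F$, so we take $\beta(F)=0$. □

### 5.2. The concept class

Fix a tower of height $s$. Let $r=N^2$, let $\lambda$ be a multiple of $r$, and put
$$D=(\lambda+1)^r,\qquad t=3D,\qquad m=2(4Nt)^{s-1},\qquad B=m^\kappa,$$
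where $\kappa$ is a positive integer. For fixed $p$ and $\kappa$, the number $B$ is polynomial in $\lambda$. Note that $B$ exceeds $\lambda$, $t$ and $2^r$. The exponent in a bound $B^{O(1)}$ will always be an absolute constant.

Let $\mathbb F$ be the field with $2^r$ elements. A *key* is a string of $\lambda$ bits, viewed as a vector over $\mathbb F$. Read an element of $\mathbb F$ as an $N\times N$ Boolean matrix. For given $j$, it *encodes* the admissible map $Y_{j+1}\to Y_j$ having that graph if there is one, and a fixed admissible map otherwise. Every admissible map has a code.

The following lemma is proved in the appendix.

LEMMA 3. Choose keys $a_1,\dots,a_B$ and a string $\omega$ of length $B^{O(1)}$ uniformly at random. A deterministic algorithm, given these and a set $W\subseteq\{1,\dots,B\}$ of size $t$, computes a list LIST($W$) in time $B^{O(1)}$. With probability at least $1-2/B$, simultaneously for all $W$, this list contains every key $K$ for which $\{\langle a_w,K\rangle:w\in W\}\ne\mathbb F$.

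A *tag* consists of the parameters, the strings $a_1,\dots,a_B,\omega,\rho$, and a commitment to a root key. It is *valid* if the conclusion of Lemma 3 holds and $\rho$ is binding. A valid tag determines its root key, and with it all of the following objects.

**The tree.** Take the complete $B$-ary tree of depth $s$, with leaves ordered from left to right. Write $vw$ for the $w$-th child of $v$, and $T_v$ for the set of leaves below $v$. The keys $K_{v1},\dots,K_{vB}$ are the blocks of $G(K_v)$. For a leaf $x$, let $b(x)$ be the first bit of $K_x$.

**The instances.** A node $v$ is *left of* a leaf $x$ if all of $T_v$ precedes $x$. Let Left($x$) consist of the left siblings of the nodes on the path to $x$, including $x$ itself. The nodes left of $x$ are exactly these nodes and their descendants.

The instance for $x$ consists of the tag, the position $x$, and the keys $K_v$ for $v\in\mathrm{Left}(x)$. It therefore yields the key of every node left of $x$. We identify leaves with their instances. For now, the domain consists of the instances of all valid tags.

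**The types.** If $v$ has depth $j$ with $1\le j<s$, let $\varphi_{vw}:Y_{j+1}\to Y_j$ be the map encoded by $\langle a_w,K_v\rangle$. Define the *types* $\tau_j(x)\in Y_j$ of a leaf by
$$\tau_s(x)=y_{b(x)},\qquad \tau_j(x)=\varphi_{vw}(\tau_{j+1}(x))\quad\text{for }x\in T_{vw}.$$
For any node $v$ of depth $j\ge1$, the key $K_v$ suffices to compute $\tau_j$ on $T_v$.

DEFINITION. A set $c$ of leaves is *regular at* a node $v$ of depth $j\ge1$ if $c\cap T_v=\{x\in T_v:\tau_j(x)\in F\}$ for some closed $F$. The class $C$ consists of all sets $c$ of leaves with one valid tag such that $c$ is regular at every node left of a member of $c$.

By (T2), regularity at a node implies regularity at its descendants. Every set is regular at a leaf, and at any node whose leaves it misses.

LEMMA 4. The class $C$ is intersection closed, and its Closure algorithm runs in time $(|S|+1)B^{O(1)}$.

*Proof.* The empty set is a concept. Let $S$ be a nonempty subset of a concept, and let $f$ be its last leaf. For each $v\in\mathrm{Left}(f)$, take the smallest subset of $T_v$ that contains $S\cap T_v$ and is regular at $v$. Let $c$ be the union of these sets and $\{f\}$.

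Any node left of a member of $c$ is left of $f$, so $c$ is a concept. Any concept containing $S$ is regular at each $v\in\mathrm{Left}(f)$, so it contains $c$. Hence $c=\mathrm{CLOS}(S)$. The instance $f$ supplies all keys needed to test membership in $c$. □

### 5.3. Learning a single concept

LEMMA 5. Given the tag and a node $v$ other than the root, an algorithm $\mathcal A_v$ learns on $T_v$ any set that is regular at $v$. It makes at most $m-1$ mistakes and takes time $B^{O(1)}$ per trial.

*Proof.* If $v$ is a leaf, predict $-$ until corrected. Otherwise let $v$ have depth $j<s$, and let $F$ be the unknown closed set. The algorithm has three stages. Initially no child of $v$ is *open*.

In stage $\beta$, for $\beta=0$ and then $\beta=1$, predict $\beta$ below every child that is not open. After a mistake below such a child $vw$, record the instance and open the child. Later instances below it are passed to a fresh copy of $\mathcal A_{vw}$. The stage ends when it has opened $Nt+1$ children.

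The rightmost instance recorded in the stage supplies the keys of the other $Nt$ children. Compute $\tau_{j+1}$ for their recorded instances. Some $t$ of these have the same type $y$. Let $W_\beta$ be the set of indices of the corresponding children.

Consider the stage with $\beta=\beta(F)$. For each $w\in W_\beta$ the prediction was wrong, so $1_F(\varphi_{vw}(y))\ne\beta(F)$. Let $\sigma$ encode the map given by (T3) for $F$ and $y$. Then $\langle a_w,K_v\rangle\ne\sigma$ for all $w\in W_\beta$. Therefore
$$K_v\in\mathrm{LIST}(W_0)\cup\mathrm{LIST}(W_1).$$

Each pair consisting of a listed key and a closed subset of $Y_j$ defines a subset of $T_v$, and one pair is correct. In the last stage, run the halving algorithm over these pairs. There are $B^{O(1)}$ pairs. There are also at most $2^{\lambda+N}$, so this stage makes at most $\lambda+N$ mistakes.

If $m_j$ is the mistake bound at depth $j$, then $m_s=1$ and
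$$1+m_j\le2(Nt+1)(1+m_{j+1})+\lambda+N+1\le4Nt(1+m_{j+1}).$$
Hence $1+m_j\le m$. A trial involves at most one node at each depth, which gives the time bound. □

LEMMA 6. An algorithm $\mathcal A$ learns $C$ with at most $M=2s^2Bm$ mistakes, in time $B^{O(1)}$ per trial.

*Proof.* Predict $-$ until a positive example reveals the tag. From then on, predict $-$ on all other tags. Maintain a set of *active* nodes whose subtrees partition the leaves. Initially these are the children of the root.

A *run* predicts $-$ below each active node $v$ until it errs there, and afterwards uses $\mathcal A_v$ below $v$. If the target $c$ is regular at all active nodes, the run makes at most $m$ mistakes per active node.

Suppose a run exceeds this total. Let $u$ be the rightmost active node below which it has erred. The run has erred on a positive example below $u$, so $c$ is regular at all active nodes left of $u$. The run has seen no positive example to the right of $u$. Its examples are therefore consistent with the set obtained from $c$ by deleting all leaves to the right of $u$. That set is regular at every active node other than $u$, so $c$ is not regular at $u$. Replace $u$ by its children and start a new run.

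A node at which $c$ is not regular is a proper ancestor of the last leaf of $c$. Thus there are at most $s$ runs, each with at most $sB$ active nodes. The number of mistakes is at most $1+s(sBm+1)\le M$. □

### 5.4. Learning a nested difference

LEMMA 7. Assume one-way functions exist, and fix the tower and $\kappa$. For all large $\lambda$, any given polynomial time algorithm has mistake bound greater than $B^s/3$ on $\mathrm{DIFF}^{\le p}(C)$.

*Proof.* For a valid tag and $1\le i\le p$, let $c_i$ be the set of leaves $x$ for which $\tau_1(x)$ has rank at least $i$. By (T1), each $c_i$ is a concept. The level of $x$ in their nested difference is the rank of $\tau_1(x)$. By (T2), the label of $x$ is $b(x)$.

Suppose an algorithm has mistake bound at most $B^s/3$ for infinitely many $\lambda$. Generate a tag at random, and present its $B^s$ leaves from left to right with labels $b$. The tag is valid with probability $1-o(1)$. So at a uniformly chosen leaf $x$, the algorithm predicts $b(x)$ with probability at least $2/3-o(1)$.

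Everything it has seen at that point can be computed in polynomial time from the tag, the position $x$, and the keys of Left($x$). Replace the commitment in the tag by a commitment to zero. Then, for the proper ancestors $v$ of $x$ from the root downward, replace $G(K_v)$ by a uniform string.

At each of the latter steps, $K_v$ is uniform and affects the algorithm's view and $b(x)$ only through $G(K_v)$. Each of the $s+1$ replacements therefore changes the success probability negligibly. After the last one, $b(x)$ is uniform and independent of the view, a contradiction. □

THEOREM 3. Assume one-way functions exist. For every $p\ge2$ and $\epsilon>0$, there are intersection-closed classes $C_n$ over $\{0,1\}^n$, for infinitely many $n$, with the following properties.

1. The Closure algorithm for $C_n$ is polynomial time.
2. A polynomial time algorithm learns $C_n$ with at most $M$ mistakes, where $M\to\infty$ and $M$ is polynomially bounded in $n$.
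3. Every polynomial time algorithm for $\mathrm{DIFF}^{\le p}(C_n)$ has mistake bound at least $M^{p-\epsilon}$ for all large $n$.

*Proof.* Use the tower of Lemma 2 and take $\kappa\ge p/\epsilon$. Then $M=2p^2B^{1+1/\kappa}$, so $B^p/3\ge M^{p-\epsilon}$ for large $\lambda$. Lemmas 4, 6 and 7 give the three properties on the domain of valid instances.

To obtain the full Boolean domain, let the tag contain an independent commitment to the key of every node. For fixed $p$ there are polynomially many nodes. Let each instance include openings for the keys it carries. All strings with the same valid tag, the same position and correct openings represent the same leaf. All other strings belong to no concept.

A positive example has a valid tag, against which any other string can be checked. Lemmas 4 and 6 therefore still hold with polynomial running times. In the proof of Lemma 7, the first step now replaces the commitments of all nodes not left of $x$, none of which has been opened. The remaining commitments and their openings can be generated from the keys of Left($x$). The rest of the proof is unchanged. □

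The subroutine in Theorem 3 is itself nearly optimal. Any union of subtrees of the root's children is a concept, so the VC dimension of $C_n$ is at least $B$.

COROLLARY 1. Assume one-way functions exist. There is a family of intersection-closed classes with a polynomial time Closure algorithm, and a polynomial time learner with polynomial mistake bound, for which no algorithm learns nested differences with time and mistake bound polynomial in $n$ and the depth.

*Proof.* Take $\kappa=1$ and the towers of Lemma 2, on the domains of valid instances. Let $C_n$ be the union of the resulting classes over all $p$ and $\lambda$ with $B\le n$. Their domains are disjoint, since tags record the parameters. The exponents in Lemmas 4 and 6 are absolute, and $M\le2n^4$. For each fixed $p$, Lemma 7 forces $n^p/3$ mistakes at depth $p$ for infinitely many $n$. □

The classes in Corollary 1 have polynomial VC dimension, so the Total Recall algorithm still PAC learns their nested differences in polynomial time.

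## 6. Extension to group counterexamples

DEFINITION. A *group learner* maintains a hypothesis $g\subseteq X$. A counterexample for the target $c$ is either an instance in $c-g$, or a finite set $T\subseteq g$ with $T\not\subseteq c$. The learner has *bound* $M$ if it can be given at most $M$ counterexamples.

For example, suppose that for any two instances we can compute a third that lies in exactly those concepts containing both. The maximum does this for initial segments, and the bitwise AND does it for monotone monomials. Then every on-line algorithm with hypotheses in $C$ yields a group learner with the same bound.

THEOREM 4. Suppose $C$ has a polynomial time Closure algorithm and a polynomial time group learner with bound $M$. Then $\mathrm{DIFF}^{\le p}(C)$ can be learned in polynomial time with fewer than $(2M+2)^{\lceil\log(p+1)\rceil}$ mistakes.

*Proof.* We treat $p=2^s-1$ by induction on $s$. For $s=0$, always predict $-$. Otherwise put $k=2^{s-1}$ and $\mu=(2M+2)^{s-1}$. Run the group learner on $d_k$, with current hypothesis $g$. Send instances in $g$ to an *inner* copy of the algorithm for depth $k-1$, with labels and predictions flipped if $k$ is odd. Send the others to an *outer* copy. Update the copies only on mistakes.

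Suppose one copy makes $\mu$ mistakes, on a set $T$. Then the examples it received are consistent with no nested difference of depth at most $k-1$.

- If it is the inner copy, then $T\not\subseteq d_k$, since on $d_k$ its labels are given by $c_{k+1},\dots,c_p$. Thus $T$ is a counterexample.
- If it is the outer copy, then Lemma 1 gives some $z\in T$ with $\ell_T(z)\ge k$. This $z$ lies in $d_k-g$, so it is a counterexample.

Update the group learner and restart both copies. There are at most $M+1$ phases, each with fewer than $2\mu$ mistakes. A trial involves only one copy at each level of the recursion. □

THEOREM 5. Assume one-way functions exist. There is a constant $\gamma>0$ such that, for every $p\ge3$, some family satisfies the hypotheses of Theorem 4 with $M\to\infty$, while every polynomial time algorithm for its nested differences of depth $p$ eventually has mistake bound at least $M^{\gamma\log p}$.

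*Proof.* Let $s=\lfloor\log(p+1)\rfloor$ and $Y_j=\{0,\dots,2^{s+1-j}-1\}$. Each element is its own rank, and the closed sets are the final segments. The admissible maps are $y\mapsto y$ and $y\mapsto y+2^{s-j}$. Conditions (T1) and (T2) are immediate. A final segment either contains the upper half or misses the lower half, which gives (T3).

Build $C$ with $\kappa=1$. By Lemmas 4 and 7, it suffices to give a group learner with bound $B^{O(1)}$.

We modify $\mathcal A_v$. In the first two stages a child $u$ may now become *known*, meaning that its key has been obtained. Below a known child, predict with the smallest set that is regular at $u$ and contains the positive counterexamples since received there. This set lies inside the target and changes at most $N$ times.

Given a set as a counterexample, delete its members below known children. What remains is still not contained in the target. There are three cases.

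- If it meets two or more children, the leftmost of them becomes known. Its key is supplied by an instance further right.
- If it lies below one open child, pass it to that child's learner.
- If it lies below one child that is not open, record the set and open the child.

When types are computed at the end of a stage, replace each recorded set by a member of least type. This member is negative, because closed sets are final segments. So $K_v$ is listed as before. In the last stage, try the pairs one at a time, moving on after each counterexample. The recurrence becomes
$$m_j\le2(Nt+1)(1+m_{j+1})+B(N+1)+B^{O(1)}.$$
Hence $m_j\le m\cdot B^{O(1)}=B^{O(1)}$.

In the runs of Lemma 6, let active nodes become known by the same rule. If the target is regular at all active nodes, a run receives at most $sB(N+2+\max_jm_j)$ counterexamples. If a run exceeds this, let $u$ be the rightmost active node that received a positive counterexample. All hypotheses of the run were empty to the right of $u$. Its counterexamples therefore remain legal when that part of the target is deleted. As before, the target is not regular at $u$, and at most $s$ runs are needed. □

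## 7. Conclusions and open problems

The table gives, for fixed $p$, the best exponent of $M$ that can be guaranteed for $\mathrm{DIFF}^{\le p}(C)$. The lower bounds in the last two rows assume one-way functions.

| Subroutine | Time | Exponent of $M$ |
|---|---|---|
| Closure algorithm (Helmbold et al., 1990) | polynomial | $1$ |
| Any on-line algorithm | unlimited | $1$ |
| Any group learner | polynomial | $\Theta(\log p)$ |
| Any on-line algorithm | polynomial | $p$ |

The linear bound of Helmbold et al. thus extends, up to a constant, to every subroutine when time is unlimited. In polynomial time it already fails at depth two.

Three questions remain. We have not determined the exact exponent for group learners. Unlike Theorem 3, Corollary 1 uses a domain that we do not know how to recognize efficiently, and it would be good to prove it over the full Boolean cube. Finally, it is open whether the exponent $p$ remains necessary when the hypotheses of $\mathcal A$ must belong to $C$.

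## Appendix: The decoding algorithm

We use the following form of the theorem of Goldreich and Levin (1989); see also Kushilevitz and Mansour (1993). Given query access to $f:\{0,1\}^\lambda\to\{0,1\}$, a randomized algorithm runs in time polynomial in $\lambda$, $1/\theta$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output list contains every parity character $\chi$ with $|\mathbf E[f\chi]|\ge\theta$.

Linearizing a system of inequations is an idea of Friedl, Ivanyos, Magniez, Santha and Sen (2003). Here the adversary selects the positions, so the linearized system may have many solutions. We use it only to obtain a function that can be queried. The density estimate is the compression argument of Littlestone and Warmuth (1986).

*Proof of Lemma 3.* For a key $a$, let $\psi(a)$ be the vector over $\mathbb F_2$ of the values of all multilinear monomials of degree at most $r$ in its bits. It has at most $D$ coordinates. Put
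$$V(W)=\{a:\psi(a)\in\mathrm{span}\{\psi(a_w):w\in W\}\}.$$
Membership in $V(W)$ can be tested by Gaussian elimination.

We first show that, with probability at least $1-B^{-D}$, every $V(W)$ with $|W|=3D$ has density at least $B^{-2}$. Each such $W$ splits into $W'$ of size $D$ and $W''$ of size $2D$ with $V(W')=V(W)$. Fix a pair of disjoint sets of these sizes, and condition on the keys indexed by $W'$. If $V(W')$ has density less than $B^{-2}$, it contains all keys indexed by $W''$ with probability less than $B^{-4D}$. There are at most $B^{3D}$ pairs, which proves the claim.

Now suppose $\langle a_w,K\rangle\ne\sigma$ for all $w\in W$. The indicator of $\langle a,K\rangle=\sigma$ is a product of $r$ affine functions of the bits of $a$. It is therefore a linear function of $\psi(a)$. It vanishes at each $a_w$ with $w\in W$, and hence on all of $V(W)$.

Let $f$ be the indicator of $V(W)$. Let $\chi_z(a)=(-1)^{\mathrm{Tr}\langle a,z\rangle}$, where Tr is the trace from $\mathbb F$ to $\mathbb F_2$. These are the parity characters, and $z$ can be recovered from $\chi_z$ by linear algebra. We have
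$$0=\mathbf E_a\big[f(a)\,1_{\langle a,K\rangle=\sigma}\big]=2^{-r}\sum_{\xi\in\mathbb F}(-1)^{\mathrm{Tr}(\xi\sigma)}\,\mathbf E[f\chi_{\xi K}].$$
The summand for $\xi=0$ is at least $B^{-2}$. So some $\xi\ne0$ has $|\mathbf E[f\chi_{\xi K}]|\ge2^{-r}B^{-2}\ge B^{-3}$.

Run the Goldreich–Levin algorithm on $f$ with $\theta=B^{-3}$ and $\delta=4^{-B}$, using $\omega$ as its random bits. Let LIST($W$) consist of all scalar multiples of the vectors $z$ found. If the run succeeds, this list contains $K$. There are at most $2^B$ sets $W$, so the total failure probability is at most $B^{-D}+2^{-B}\le2/B$. □
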